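# Mixed-Strategy Extragradient: Reaching Equilibrium with Optimal Communication in Multiplayer Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning (MpFL), the clients are players of a game and seek an equilibrium by communicating through a server. Yoon, Choudhury and Loizou analyzed this problem when the joint gradient operator is $\mu$-quasi-strongly monotone and $1/\ell$-star-cocoercive, and the loss of player $i$ is convex and $L_i$-smooth in that player's own action. The best guarantee available under these assumptions is $O(\kappa\log(1/\varepsilon))$ communication rounds, where $\kappa=\ell/\mu$, and plain mini-batching already attains it.

We propose *Mixed-Strategy Extragradient* (MixEG). Under the same assumptions, it needs only $O\big(\min\{\kappa,\sqrt{\kappa\sum_iL_i/\mu}\}\log(1/\varepsilon)\big)$ rounds and has the optimal statistical error. No continuity in the opponents' actions is required. A proximal variant removes the largest $L_i$ from the sum, and we prove a matching lower bound for randomized protocols with unlimited local computation. This determines the round complexity up to a universal constant for every $n\ge2$, $\ell\ge4\mu$ and $L_1,\dots,L_n\ge2\mu$.

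## 1 Introduction

Federated learning trades local computation for communication. Yoon, Choudhury and Loizou [1] brought this trade-off to games by introducing MpFL, in which each client controls one block of variables and has its own objective. In their algorithm, PEARL-SGD, every player takes $\tau$ stochastic gradient steps per round against the last actions received from the others.

Their main result [1, Theorem 3.4] is the following. Let $\Delta_0=\|\mathbf x_0-\mathbf x_\star\|^2$, $q=L_{\max}/\sqrt{\ell\mu}$, and let $\sigma^2$ bound the gradient variance. For step-sizes $\gamma\le1/(\ell\tau+2(\tau-1)L_{\max}\sqrt\kappa)$, the mean squared error after $R$ rounds is at most
$$
(1-\gamma\tau\mu\zeta)^R\Delta_0+O\big((1+q)(1+\gamma\tau^2L_{\max})\big)\frac{\gamma\sigma^2}{\mu},\qquad\text{where }\zeta\in[1,2].\tag{1}
$$
With $T=\tau R$ gradients per player, this gives error $\tilde O(1/T)$ in $\Theta(\sqrt T)$ rounds.

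Later work reduced the dependence on the accuracy to a logarithm [2] and added compression and variance reduction [3]. In all of these results, a round reduces the error by a factor no better than $1-O(1/\kappa)$, however much local work is done. We show that this barrier can be broken without further assumptions, and we determine by how much.

### 1.1 Main contributions

Number the players so that $L_1\ge\dots\ge L_n$, and define
$$
S=\sum_{i=1}^nL_i,\qquad S'=\sum_{i=2}^nL_i,\qquad \Lambda=\sqrt{\ell\min\{S,\ell\}},\qquad\Lambda'=\sqrt{\ell\min\{S',\ell\}}.
$$

- **Acceleration under the original assumptions.** For MixEG, the product $\gamma\tau$ can be of order $1/\Lambda$, compared with at most $1/\ell$ in (1). The noise term is $5\gamma\sigma^2/\mu$, with no factor depending on $\tau$ or $q$ (Theorem 3.2). In the regime $q\le1$ highlighted in [1], the factor $\kappa$ in the round complexity becomes at most $\sqrt n\,\kappa^{3/4}$. If $L_{\max}=O(\mu)$, it becomes $O(\sqrt{n\kappa})$.
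- **No extra samples.** With decreasing step-sizes, the statistical error is $O(\sigma^2/(\mu^2T))$. The total number of gradients has the same order as for stochastic gradient play that communicates after every step (Theorem 3.3 and Corollary 3.4).
- **Optimal communication complexity.** A proximal variant replaces $\Lambda$ by $\Lambda'$ (Theorem 4.1). No protocol, even a randomized one, improves on it by more than a constant factor (Theorem 4.3).

**Table 1.** Rounds needed for $\mathbb E\|\mathbf x-\mathbf x_\star\|^2\le\varepsilon\Delta_0$ under the assumptions of [1].

| Method | Setting | Rounds |
|---|---|---|
| PEARL-SGD [1] | Deterministic | $O((1+q)\kappa\log\frac1\varepsilon)$ |
| PEARL-SGD [1] | Stochastic | $\tilde O(\varepsilon^{-1/2})$, problem constants omitted |
| PEARL-Prox [2] | Stochastic | $O(\log\frac1\varepsilon)$, with a factor $\Omega(\kappa)$ (Section 3.2) |
| Mini-batch gradient play [4] | Stochastic | $O(\kappa\log\frac1\varepsilon)$ |
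| **MixEG** (Corollary 3.4) | Stochastic | $O(\frac\Lambda\mu\log\frac1\varepsilon)$ |
| **MixEG-Prox** (Theorem 4.1) | Stochastic | $O(\frac{\Lambda'}\mu\log\frac1\varepsilon)$ |
| **Any protocol** (Theorem 4.3) | Even with exact gradients | $\Omega(\frac{\Lambda'}\mu\log\frac1\varepsilon)$ |

## 2 Multiplayer Federated Learning: Setup and Related Work

### 2.1 Setup and assumptions

There are $n\ge2$ players. Player $i$ chooses $x^i\in\mathbb R^{d_i}$ and has loss $f_i(x^i;x^{-i})=\mathbb E_{\xi\sim\mathcal D_i}f_{i,\xi}(x^i;x^{-i})$, where $x^{-i}$ collects the other players' actions. Gradients of $f_i$ are taken in $x^i$. For a joint action $\mathbf x=(x^1,\dots,x^n)\in\mathbb R^D$, let
$$
F(\mathbf x)=\big(\nabla f_1(x^1;x^{-1}),\dots,\nabla f_n(x^n;x^{-n})\big).
$$
All functions are Borel measurable. We use the five assumptions of [1].

- **(CVX)** Each $f_i(\cdot;x^{-i})$ is convex.
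- **(SM)** Each $\nabla f_i(\cdot;x^{-i})$ is $L_i$-Lipschitz.
- **(BV)** At every point, $\nabla f_{i,\xi}$ is an unbiased estimator of $\nabla f_i$ with variance at most $\sigma_i^2$. We put $\sigma^2=\sum_i\sigma_i^2$.
- **(QSM)** There are $\mu>0$ and an equilibrium $\mathbf x_\star$ with $F(\mathbf x_\star)=0$ such that $\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge\mu\|\mathbf x-\mathbf x_\star\|^2$ for all $\mathbf x$.
- **(SCO)** For all $\mathbf x$, $\|F(\mathbf x)\|^2\le\ell\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle$.

These imply $\mu\le\ell$. Applying (QSM) and (SM) at $(x^i,x_\star^{-i})$ also gives $\mu\le L_i$ for every $i$.

**The operator need not be continuous.** Let $\mathbf B(\mathbf x)$ be a skew-symmetric block matrix of norm at most $M$ with zero diagonal blocks. Let its $(i,j)$ block depend in any way on the actions of the players other than $i$ and $j$. Then $F(\mathbf x)=(\mu\mathbf I+\mathbf B(\mathbf x))(\mathbf x-\mathbf x_\star)$ is the operator of a game satisfying the assumptions, with $L_i=\mu$ and $\ell=\mu+M^2/\mu$. For $n\ge3$, it can be discontinuous and non-monotone.

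### 2.2 Comparison with closely related work

**Methods for MpFL.** PEARL-Prox [2] replaces local SGD by a regularized best response and needs $O(\log(1/\varepsilon))$ rounds. Balani, Yoon and Loizou [3] study compressed and variance-reduced variants of PEARL-SGD, all with $\gamma\tau=O(1/\ell)$. Running the stochastic gradient method analyzed in [4] with large mini-batches gives $O(\kappa\log(1/\varepsilon))$ rounds. We know of no better earlier bound for this class.

**Games with Lipschitz coupling.** If $F$ is also $M$-Lipschitz, the extragradient method [7] needs $O((M/\mu)\log(1/\varepsilon))$ rounds under (QSM) [8]. Zindari et al. [5] obtain fast rates for weakly coupled, strongly monotone games. Luo, Rodomanov and Stich [6] give methods for monotone problems whose cost depends on the Lipschitz constants of the coupling, and a matching lower bound for gradient-span methods on saddle problems. These bounds can be smaller than ours on the subclasses where they apply. Their hypotheses do not follow from those of [1], as the example above shows.

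**One-point conditions.** Guille-Escuret et al. [10] show that gradient descent cannot be accelerated under the restricted secant inequality and an upper error bound. Like (QSM) and (SCO), those conditions compare a point only with the solution. Our acceleration comes from combining such conditions with (SM).

**Techniques we build on.** MixEG is a randomized form of extragradient [7]. Jelassi et al. [9] sample players within extragradient to save gradient computations. We sample only in the look-ahead, and do so to dispense with Lipschitz continuity. This purpose is closer to randomized smoothing [11], although our bounds do not depend on the dimension.

The two-phase step-size schedule is from Stich [12]. Local proximal steps appear in [2, 6], and relative error criteria for proximal steps go back to [13]. The lower bound uses a tridiagonal chain [14] divided between two parties [15] and hidden by a random rotation and flat regions [16, 17]. Its linear part is related to the elliptical spectra studied in [18].

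## 3 MixEG: Algorithm and Convergence Guarantees

### 3.1 Algorithm

In the extragradient method, every player looks ahead by a short step. In MixEG, player $i$ looks ahead with the long step-size $1/(4L_i)$, but only with a small probability. The two possible actions form a mixed strategy. Once both are broadcast, every player can sample the joint mixed strategy repeatedly without communicating.

> **Algorithm 1: Mixed-Strategy Extragradient (MixEG)**
>
> **Input:** $\mathbf x_0$, step-sizes $\gamma_p>0$, local budget $\tau\ge1$, number of iterations $P$.
>
> For $p=0,\dots,P-1$, set $\alpha_p=\min\{\gamma_p\tau,\,1/(16S)\}$ and perform two rounds.
>
> 1. The server broadcasts $\mathbf x_p$. Each player $i$ computes the average $g_p^i$ of $\tau$ independent stochastic gradients at $\mathbf x_p$ and sets $y_p^i=x_p^i-g_p^i/(4L_i)$.
> 2. The server broadcasts $\mathbf y_p$. Let $\mathbf X$ have independent blocks, with $X^j=y_p^j$ with probability $4\alpha_pL_j$ and $X^j=x_p^j$ otherwise. Each player $i$ independently draws copies $\mathbf X_1,\dots,\mathbf X_\tau$ of $\mathbf X$ and fresh samples $\xi_1,\dots,\xi_\tau\sim\mathcal D_i$, and sets
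> $$x_{p+1}^i=x_p^i-\gamma_p\sum_{k=1}^\tau\nabla f_{i,\xi_k}(X_k^i;X_k^{-i}).$$
>
> **Output:** $\mathbf x_P$.

The algorithm uses $R=2P$ rounds and $T=\tau R$ gradients per player. A round has the same message size and gradient cost as a round of PEARL-SGD. No shared randomness is needed.

### 3.2 Convergence of MixEG: Deterministic setup

We begin with exact gradients, so that the expectation is over the sampled actions only.

**Theorem 3.1.** *Assume (CVX), (SM), (QSM) and (SCO), and let $\sigma=0$. If $\tau\ge\ell/(2\Lambda)$ and $\gamma_p\equiv1/(8\tau\Lambda)$, then MixEG satisfies*
$$
\mathbb E\|\mathbf x_P-\mathbf x_\star\|^2\le\Big(1-\frac{\mu}{8\Lambda}\Big)^{R/2}\Delta_0 .
$$

**A change of algorithm is necessary.** Consider the scalar game $\min_u\max_v\frac\mu2u^2+Muv-\frac\mu2v^2$ with $M=\mu\sqrt{\kappa-1}$. Here $L_1=L_2=\mu$, $\ell=\kappa\mu$ and $\mathbf x_\star=0$.

If player $i$ moves by $-t$ times its gradient while the opponent stays fixed, that gradient is multiplied by $1-t\mu$. Hence a round of PEARL-SGD, with any $\tau$ and any step-size sequence, has the form $\mathbf x^+=\mathbf x-tF(\mathbf x)$ for some $t\in\mathbb R$. The same holds for gradient play and for regularized best responses with a common parameter, as in PEARL-Prox. For every $t$,
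$$
\|\mathbf x-tF(\mathbf x)\|^2=\big((1-t\mu)^2+t^2M^2\big)\|\mathbf x\|^2\ge(1-1/\kappa)\|\mathbf x\|^2 .
$$
For $\kappa\ge2$, these methods therefore need $\Omega(\kappa\log(1/\varepsilon))$ rounds on this game. MixEG needs $O(\sqrt\kappa\log(1/\varepsilon))$.

### 3.3 Convergence of MixEG: Stochastic setup

The next theorem is our replacement for (1). Let
$$
\bar\gamma=\min\Big\{\frac1{8\tau\Lambda},\frac1{4\ell}\Big\}.
$$

**Theorem 3.2.** *Assume (CVX), (SM), (BV), (QSM) and (SCO). For every $\tau\ge1$ and $0<\gamma_p\equiv\gamma\le\bar\gamma$, MixEG satisfies*
$$
\mathbb E\|\mathbf x_P-\mathbf x_\star\|^2\le(1-\gamma\tau\mu)^{R/2}\Delta_0+\frac{5\gamma\sigma^2}{\mu}.
$$

Since $\Lambda\le\ell$, we always have $\bar\gamma\ge1/(8\ell\tau)$. Thus nothing is lost relative to (1), apart from universal constants. When $S\ll\ell$, the step-size can stay at $1/(4\ell)$ until $\tau$ reaches $\frac12\sqrt{\ell/S}$. Up to that point, the progress per round grows linearly with the local budget.

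Decreasing step-sizes give convergence to the equilibrium itself.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $P=2J$ for an integer $J\ge1$, and let $K=1/(\bar\gamma\tau\mu)$. Choose*
$$
\gamma_p=\bar\gamma\quad(p<J),\qquad\gamma_p=\frac{2}{\mu\tau(2K+p-J)}\quad(p\ge J).
$$
*Then*
$$
\mathbb E\|\mathbf x_P-\mathbf x_\star\|^2\le\exp\Big(-\min\Big\{\frac{\mu R}{32\Lambda},\frac{T}{16\kappa}\Big\}\Big)\Delta_0+\frac{80\sigma^2}{\mu^2T}.
$$

**Corollary 3.4.** *For $0<\varepsilon\le1/2$, MixEG attains $\mathbb E\|\mathbf x_P-\mathbf x_\star\|^2\le\varepsilon\Delta_0$ with, simultaneously,*
$$
R=O\Big(\frac\Lambda\mu\log\frac1\varepsilon\Big),\qquad T=O\Big(\kappa\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon\Delta_0}\Big).
$$

**Remark.** The order $\sigma^2/(\mu^2T)$ cannot be improved. For $f_{i,\xi}=\frac\mu2(x^i-\xi)^2$ with $\xi\sim\mathcal N(x_\star^i,\sigma_i^2/\mu^2)$, finding the equilibrium is Gaussian mean estimation, whose minimax risk is $\sigma^2/(\mu^2T)$.

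## 4 Optimal Communication Complexity

### 4.1 Removing the largest smoothness constant

The quantities $\Lambda$ and $\Lambda'$ have the same order unless $L_1$ dominates $S$. In that case, player 1 can use a proximal step in place of a mixed strategy.

> **Algorithm 2: MixEG-Prox**
>
> In iteration $p$, set $\alpha_p=\min\{\gamma_p\tau,1/(16S')\}$ and $Q=1+\alpha_pL_1$, and perform three rounds.
>
> 1. The server broadcasts $\mathbf x_p$. Starting from $x_p^1$, player 1 runs $\lceil2Q\ln(16Q)\rceil$ steps of SGD, with step-size $\alpha_p/Q$ and batch size $\lceil2Q\tau\rceil$, on
> $$\phi(u)=f_1(u;x_p^{-1})+\tfrac1{2\alpha_p}\|u-x_p^1\|^2 .$$
> Call the result $z_p^1$.
> 2. The server broadcasts $\mathbf z_p=(z_p^1,x_p^{-1})$. Each player $i\ge2$ computes the average $g_p^i$ of $\tau$ independent stochastic gradients at $\mathbf z_p$ and sets $y_p^i=x_p^i-g_p^i/(4L_i)$.
> 3. The server broadcasts $(y_p^i)_{i\ge2}$. All players update $\mathbf x_p$ as in step 2 of Algorithm 1, except that $X^1=z_p^1$ with probability one.

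**Theorem 4.1.** *Assume (CVX), (SM), (BV), (QSM) and (SCO), and let $0<\gamma_p\equiv\gamma\le\min\{1/(8\tau\Lambda'),1/(4\ell)\}$. After $R=3P$ rounds, MixEG-Prox satisfies*
$$
\mathbb E\|\mathbf x_P-\mathbf x_\star\|^2\le(1-\gamma\tau\mu)^{R/3}\Delta_0+\frac{5\gamma\sigma^2}{\mu}.
$$

Player 1 pays a factor $O(Q^2\log(2Q))$ in local computation, which we have not tried to optimize.

### 4.2 A matching lower bound

We give protocols exact information and unlimited computation. The main restriction is that a player can evaluate its loss only against opposing actions built from what has been broadcast. Some such restriction is needed, since otherwise the whole game could be read in one round. We take $d_1=\dots=d_n=d$ and $\mathbf x_0=0$.

**Definition 4.2.** An *$R$-round protocol of bandwidth $\nu$* has a random seed and proceeds as follows.

- In round $r$, the server broadcasts $\nu$ vectors in $\mathbb R^{nd}$. They are arbitrary measurable functions of the seed and of everything learned in earlier rounds.
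- Let $E_r\subseteq\mathbb R^d$ be the span of all blocks of all vectors broadcast so far. Each player $i$ learns $f_i$ and $\nabla f_i$ at every point with $x^i\in\mathbb R^d$ and $x^j\in E_r$ for all $j\ne i$. This information is shared with everyone.
- After round $R$, the protocol outputs a measurable function $\hat{\mathbf x}$ of the seed and of everything learned.

All methods in Table 1, run with exact gradients, are protocols of bandwidth one.

**Theorem 4.3.** *Let $n\ge2$, $\ell\ge4\mu$, $L_1\ge\dots\ge L_n\ge2\mu$ and $R,\nu\ge1$. There is a dimension $d$ with the following property. For every $R$-round protocol of bandwidth $\nu$, some game with continuous $F$ and $\Delta_0=1$ satisfies (CVX), (SM), (QSM) and (SCO) with these parameters, and*
$$
\mathbb E\|\hat{\mathbf x}-\mathbf x_\star\|^2\ge\frac14\exp\Big(-\frac{34\mu R}{\Lambda'}\Big)\Delta_0 .
$$

**Corollary 4.4.** *For these parameters and $0<\varepsilon\le1/16$, the number of rounds necessary and sufficient to guarantee $\mathbb E\|\hat{\mathbf x}-\mathbf x_\star\|^2\le\varepsilon\Delta_0$ in all dimensions is*
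$$
\Theta\left(\min\left\{\kappa,\ \sqrt{\kappa\cdot\frac{L_2+\dots+L_n}{\mu}}\right\}\log\frac1\varepsilon\right),
$$
*with universal constants.*

*Proof.* Theorem 4.3 forces $R\ge\frac{\Lambda'}{34\mu}\ln\frac1{4\varepsilon}\ge\frac{\Lambda'}{68\mu}\ln\frac1\varepsilon$. Conversely, apply Theorem 4.1 with $\gamma=1/(8\tau\Lambda')$ and $P=\lceil8(\Lambda'/\mu)\ln(2/\varepsilon)\rceil$. Take $\tau\ge\ell/(2\Lambda')$ large enough that the noise term is at most $\varepsilon\Delta_0/2$. ∎

In particular, the order $\kappa\log(1/\varepsilon)$ of mini-batch gradient play can be improved exactly when $L_2+\dots+L_n\ll\ell$.

## 5 Conclusion

Smoothness of each loss in its owner's action is enough to accelerate equilibrium computation, even when the joint operator is discontinuous. Under the assumptions of [1], the optimal number of rounds is governed by the sum of all smoothness constants except the largest. We have not determined whether the term $\kappa\log(1/\varepsilon)$ in the gradient count can also be reduced, or whether the same rates are possible without knowing the $L_i$.

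# Supplementary Material

Appendix A proves the upper bounds, and Appendix B proves the lower bound.

## A Proofs for MixEG and MixEG-Prox

### A.1 Key ideas and proof outline

The usual analysis of extragradient uses Lipschitz continuity to show that $F$ changes little during the look-ahead. In MixEG, the *expected* value of $F$ changes little because, most of the time, no player moves. The cost is that the look-ahead has a large variance.

The first lemma shows that, for independent mixed strategies, this variance is charged only at the rates $L_i$. The interaction between players does not enter. Write $\Phi(\mathbf x)=\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle$.

**Lemma A.1.** *Assume (SM). If $\mathbf X$ has independent, finitely supported blocks and mean $\mathbf m$, then*
$$
\langle\mathbb EF(\mathbf X),\mathbf m-\mathbf x_\star\rangle\ge\mathbb E\Phi(\mathbf X)-\sum_{i=1}^nL_i\,\mathbb E\|X^i-m^i\|^2 .
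$$

With look-ahead step-sizes $1/(4L_i)$, this charge is absorbed by the negative term of the extragradient identity. The second lemma carries this out for both algorithms, with $I$ denoting the set of players who randomize.

**Lemma A.2.** *Assume (SM), (BV), (QSM) and (SCO). Let $\emptyset\neq I\subseteq\{1,\dots,n\}$, $s=\sum_{i\in I}L_i$, and*
$$
0<\eta\le\min\Big\{\frac{1}{8\sqrt{\ell\min\{s,\ell\}}},\frac{\tau}{4\ell}\Big\},\qquad\alpha=\min\Big\{\eta,\frac1{16s}\Big\}.
$$
*Fix any $\mathbf x,\mathbf g\in\mathbb R^D$. Define $\mathbf z$ and a random vector $\mathbf X$ as follows.*

- *For $i\in I$, let $z^i=x^i$ and $X^i=x^i-B_ig^i/(4L_i)$, where the $B_i$ are independent Bernoulli$(4\alpha L_i)$ variables.*
- *For $i\notin I$, let $X^i=z^i=x^i-\alpha g^i$.*

*Let $h^i$ be the average of $\tau$ independent copies of $\nabla f_{i,\xi}(X^i;X^{-i})$, where $\xi\sim\mathcal D_i$ is independent of $\mathbf X$. Then $\mathbf x^+=\mathbf x-\eta\mathbf h$ satisfies*
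$$
\mathbb E\|\mathbf x^+-\mathbf x_\star\|^2\le(1-\eta\mu)\|\mathbf x-\mathbf x_\star\|^2+\frac{\eta^2\sigma^2}{\tau}+\eta\alpha\Big(4\|\mathbf g-F(\mathbf z)\|^2-\frac1{16}\|\mathbf g\|^2\Big).
$$

The theorems follow by bounding the last term and solving the resulting recursion.

### A.2 Proof of Lemma A.1

We have
$$
\mathbb E\Phi(\mathbf X)-\langle\mathbb EF(\mathbf X),\mathbf m-\mathbf x_\star\rangle=\sum_i\mathbb E\langle\nabla f_i(X^i;X^{-i}),X^i-m^i\rangle .
$$
Since $X^i$ is independent of $X^{-i}$, we also have $\mathbb E\langle\nabla f_i(m^i;X^{-i}),X^i-m^i\rangle=0$. The $i$-th summand therefore equals
$$
\mathbb E\langle\nabla f_i(X^i;X^{-i})-\nabla f_i(m^i;X^{-i}),X^i-m^i\rangle ,
$$
which is at most $L_i\mathbb E\|X^i-m^i\|^2$ by (SM). ∎

### A.3 Proof of Lemma A.2

Put $\mathbf H=\mathbb EF(\mathbf X)$, $\bar\Phi=\mathbb E\Phi(\mathbf X)\geq 0$ and $\mathbf e=\mathbf g-F(\mathbf z)$. The mean of $\mathbf X$ is $\mathbf m=\mathbf x-\alpha\mathbf g$. By Jensen's inequality and (SCO),
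$$
\|\mathbf H\|^2\le\mathbb E\|F(\mathbf X)\|^2\le\ell\bar\Phi.\tag{2}
$$

**Step 1: the extragradient inequality.** Only the blocks in $I$ are random, so
$$
\sum_iL_i\mathbb E\|X^i-m^i\|^2\le\sum_{i\in I}L_i\cdot4\alpha L_i\cdot\frac{\|g^i\|^2}{16L_i^2}\le\frac\alpha4\|\mathbf g\|^2 .
$$
Lemma A.1 then gives
$$
\langle\mathbf H,\mathbf x-\mathbf x_\star\rangle\ge\bar\Phi+\alpha\langle\mathbf H,\mathbf g\rangle-\frac\alpha4\|\mathbf g\|^2 .
$$
By (BV) and (2), $\mathbb E\mathbf h=\mathbf H$ and $\mathbb E\|\mathbf h\|^2\le\|\mathbf H\|^2+(\sigma^2+\ell\bar\Phi)/\tau$. Expand $\|\mathbf x-\mathbf x_\star-\eta\mathbf h\|^2$ and use $-2\langle\mathbf H,\mathbf g\rangle=\|\mathbf H-\mathbf g\|^2-\|\mathbf H\|^2-\|\mathbf g\|^2$. This yields
$$
\begin{aligned}
\mathbb E\|\mathbf x^+-\mathbf x_\star\|^2\le{}&\|\mathbf x-\mathbf x_\star\|^2-2\eta\bar\Phi+\eta\alpha\Big(\|\mathbf H-\mathbf g\|^2-\frac12\|\mathbf g\|^2\Big)\\
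&+\eta(\eta-\alpha)\|\mathbf H\|^2+\frac{\eta^2}{\tau}(\sigma^2+\ell\bar\Phi).
\end{aligned}\tag{3}
$$

**Step 2: the look-ahead error.** Let $\mathcal A$ be the event that some $B_i$ equals 1. Its probability $\theta$ satisfies $\theta\le4\alpha s\le1/4$, and $\mathbf X=\mathbf z$ outside $\mathcal A$. With $\mathbf w=\mathbb E[F(\mathbf X)\mathbf 1_{\mathcal A}]$, we obtain
$$
\mathbf H-\mathbf g=\mathbf w+(1-\theta)F(\mathbf z)-\mathbf g=\mathbf w-\theta\mathbf g-(1-\theta)\mathbf e .
$$
The Cauchy–Schwarz inequality and (2) give $\|\mathbf w\|^2\le\theta\ell\bar\Phi$. Hence
$$
\|\mathbf H-\mathbf g\|^2\le2\|\mathbf w\|^2+4\theta^2\|\mathbf g\|^2+4\|\mathbf e\|^2\le8\alpha s\ell\bar\Phi+\frac14\|\mathbf g\|^2+4\|\mathbf e\|^2 .
$$
Substituting this bound and (2) into (3) gives
$$
\mathbb E\|\mathbf x^+-\mathbf x_\star\|^2\le\|\mathbf x-\mathbf x_\star\|^2-\eta\chi\bar\Phi+\eta\alpha\Big(4\|\mathbf e\|^2-\frac14\|\mathbf g\|^2\Big)+\frac{\eta^2\sigma^2}\tau,\tag{4}
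$$
where $\chi=2-\big[8\alpha^2s\ell+(\eta-\alpha)\ell\big]-\eta\ell/\tau$.

**Step 3: $\chi\ge3/2$.** Since $\eta\ell/\tau\le1/4$, it suffices to bound the bracket by $1/4$.

- If $s\le\ell/4$, then $\eta\le1/(8\sqrt{\ell s})\le1/(16s)$. So $\alpha=\eta$, and the bracket equals $8\eta^2s\ell\le1/8$.
- If $s>\ell/4$, then $\eta\le1/(4\ell)$. Since $8\alpha s\le1$, the bracket is at most $\alpha\ell+(\eta-\alpha)\ell=\eta\ell\le1/4$.

**Step 4: contraction.** By (QSM) and Jensen's inequality, $\bar\Phi\ge\mu\|\mathbf m-\mathbf x_\star\|^2$. Young's inequality gives $\|\mathbf x-\mathbf x_\star\|^2\le\frac32\|\mathbf m-\mathbf x_\star\|^2+3\alpha^2\|\mathbf g\|^2$. Since $\mu\alpha\le s\alpha\le1/16$, it follows that
$$
\chi\bar\Phi\ge\mu\|\mathbf x-\mathbf x_\star\|^2-\frac{3\alpha}{16}\|\mathbf g\|^2 .
$$
Inserting this into (4) proves the lemma. ∎

### A.4 Proofs of Theorems 3.1 and 3.2

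Let $\Delta_p=\mathbb E\|\mathbf x_p-\mathbf x_\star\|^2$, and suppose $\gamma_p\le\bar\gamma$. Condition on $(\mathbf x_p,\mathbf g_p)$ and apply Lemma A.2 with $I=\{1,\dots,n\}$ and $\eta=\gamma_p\tau$. Here $\mathbf z=\mathbf x_p$, and (BV) gives $\mathbb E\|\mathbf g_p-F(\mathbf x_p)\|^2\le\sigma^2/\tau$. Since $\alpha\le\eta$,
$$
\Delta_{p+1}\le(1-\gamma_p\tau\mu)\Delta_p+5\gamma_p^2\tau\sigma^2.\tag{5}
$$
We have $\gamma_p\tau\mu\le\mu/(8\Lambda)\le1/8$. For a constant step-size, summing the geometric series proves Theorem 3.2.

If $\tau\ge\ell/(2\Lambda)$, then $\bar\gamma=1/(8\tau\Lambda)$. Theorem 3.1 is thus the case $\sigma=0$, $\gamma=\bar\gamma$. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.4

Let $v=\sigma^2/(\mu^2\tau)$, and note that $K\ge8$. Theorem 3.2 gives
$$
\Delta_J\le e^{-J/K}\Delta_0+5v/K .
$$
For $p\ge J$, put $t_p=2K+p-J$. Then $\gamma_p\le\bar\gamma$, and (5) reads $\Delta_{p+1}\le(1-2/t_p)\Delta_p+20v/t_p^2$. Therefore
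$$
t_p(t_p-1)\Delta_{p+1}\le(t_p-1)(t_p-2)\Delta_p+20v .
$$
Sum over $p=J,\dots,2J-1$ and write $t=2K+J-1$. The sum telescopes to
$$
t(t-1)\Delta_{2J}\le(2K-1)(2K-2)\Delta_J+20vJ\le t(t-1)e^{-J/K}\Delta_0+20v(K-1+J).
$$
Since $K-1+J\le t-1$ and $t\ge J$, we get $\Delta_{2J}\le e^{-J/K}\Delta_0+20v/J$. Substituting $J=R/4$, $T=\tau R$ and $1/K=\min\{\mu/(8\Lambda),\tau/(4\kappa)\}$ proves Theorem 3.3.

For the corollary, take
$$
R=4\Big\lceil\frac{8\Lambda}\mu\ln\frac2\varepsilon\Big\rceil,\qquad T_0=\max\Big\{16\kappa\ln\frac2\varepsilon,\frac{160\sigma^2}{\mu^2\varepsilon\Delta_0}\Big\},\qquad\tau=\lceil T_0/R\rceil .
$$
Each term in Theorem 3.3 is then at most $\varepsilon\Delta_0/2$. Finally, $T\le T_0+R=O(T_0)$ because $\Lambda\le\ell$. ∎

### A.6 Proof of Theorem 4.1

Condition on $\mathbf x_p$ and drop the index $p$. Define $g^1=(x^1-z^1)/\alpha$. Given $\mathbf g$, the third round is the update of Lemma A.2 with $I=\{2,\dots,n\}$, $s=S'$ and $\eta=\gamma\tau$.

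Let $\mathbf e=\mathbf g-F(\mathbf z)$. For $i\ge2$, (BV) gives $\mathbb E\|e^i\|^2\le\sigma_i^2/\tau$. For player 1, we have $e^1=-\nabla\phi(z^1)$, which we now bound.

The function $\phi$ is $(1/\alpha)$-strongly convex and $(Q/\alpha)$-smooth. Let $u_\star$ be its minimizer, and put $g_\star=(x^1-u_\star)/\alpha$. The exact gradient step is
$$
u-\frac\alpha Q\nabla\phi(u)=\Big(1-\frac1Q\Big)\Big(u-\frac1{L_1}\nabla f_1(u;x^{-1})\Big)+\frac{x^1}Q .
$$
This map is a $(1-1/Q)$-contraction, because a gradient step of size $1/L_1$ on a convex $L_1$-smooth function is nonexpansive. The SGD iterates $u_k$ therefore satisfy
$$
\mathbb E\|u_{k+1}-u_\star\|^2\le\Big(1-\frac1Q\Big)\mathbb E\|u_k-u_\star\|^2+\frac{\alpha^2}{Q^2}\cdot\frac{\sigma_1^2}{2Q\tau}.
$$
Unroll this for $k=\lceil2Q\ln(16Q)\rceil$ steps, starting from $\|u_0-u_\star\|=\alpha\|g_\star\|$. By smoothness of $\phi$,
$$
\mathbb E\|e^1\|^2\le Q^2\exp(-k/Q)\|g_\star\|^2+\frac{\sigma_1^2}{2\tau}\le\frac{\|g_\star\|^2}{256}+\frac{\sigma_1^2}{2\tau}.
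$$
Strong convexity gives $\|g_\star-g^1\|=\|z^1-u_\star\|/\alpha\le\|e^1\|$. Thus $\|g_\star\|^2\le2\mathbb E\|g^1\|^2+2\mathbb E\|e^1\|^2$. Substituting and rearranging,
$$
\mathbb E\|e^1\|^2\le\frac1{64}\mathbb E\|g^1\|^2+\frac{\sigma_1^2}\tau .
$$
Summing over the players gives $\mathbb E[4\|\mathbf e\|^2-\frac1{16}\|\mathbf g\|^2]\le4\sigma^2/\tau$. Lemma A.2 therefore yields (5) again, and unrolling it proves the theorem. ∎

## B Proof of Theorem 4.3

We split the players into two teams. Each team acts through a weighted sum of its members' actions, and so imitates one player whose smoothness is of the order of the team's total. The teams own alternate coordinates of a hidden chain, and a round reveals at most one more coordinate at each end.

### B.1 Construction

**The chain.** Let $N=4R$, $\mu_0=3\mu/2$, and
$$
a=\frac{\min\{S',\ell\}}8,\qquad b=\frac{\sqrt{a\ell}}4=\frac{\Lambda'}{8\sqrt2},\qquad\beta_\pm=b\pm\frac a2 .
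$$
Since $\ell\ge8a$, both $\beta_\pm$ are positive. Let $\mathbf Z$ be the $N\times N$ shift matrix, so that $(\mathbf Zy)_k=y_{k-1}$ with $y_0=0$. Define
$$
\mathbf C=-\beta_+\mathbf Z+\beta_-\mathbf Z^\top,\qquad\mathbf K=a\mathbf I+\mathbf C=\beta_+(\mathbf I-\mathbf Z)-\beta_-(\mathbf I-\mathbf Z)^\top .
$$
Let $\rho\in(0,1)$ solve
$$
\mu_0=\beta_+(1/\rho-1)+\beta_-(1-\rho).
$$
A solution exists because the right side decreases continuously from $\infty$ to $0$. It satisfies $1/\rho-1\le\mu_0/b=12\sqrt2\,\mu/\Lambda'\le17\mu/\Lambda'$. Hence
$$
\rho^{2R}\ge\exp(-34\mu R/\Lambda').\tag{6}
$$
Let $\omega\in\mathbb R^N$ be the positive unit vector with $\omega_k\propto\rho^k$, and let $c=(\mu_0\mathbf I+\mathbf K)\omega$. The equation for $\rho$ says that $c_k=0$ for $1<k<N$.

**The teams.** Write $i\equiv k$ when $i$ and $k$ have the same parity. Since the $L_i$ are nonincreasing, their sums over the odd indices and over the even indices are both at least $S'/2$. Set
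$$
w_i=\Big(L_i\Big/\sum_{j\equiv i}L_j\Big)^{1/2},\qquad\text{so that}\qquad\sum_{j\equiv i}w_j^2=1,\quad w_i^2\le\frac{2L_i}{S'} .
$$
Define the isometry $\mathbf W_k:\mathbb R^d\to\mathbb R^{nd}$ by $(\mathbf W_ku)^i=w_iu$ if $i\equiv k$, and $(\mathbf W_ku)^i=0$ otherwise. It depends only on the parity of $k$. The matrix $\boldsymbol\Pi=\mathbf W_1\mathbf W_1^\top+\mathbf W_2\mathbf W_2^\top$ is an orthogonal projection.

Given orthonormal vectors $u_1,\dots,u_N\in\mathbb R^d$, let $\mathbf V$ be the matrix with columns $\mathbf v_k=\mathbf W_ku_k$. These columns are orthonormal, and $\boldsymbol\Pi\mathbf V=\mathbf V$. Put $\mathbf x_\star=\mathbf V\omega$, which is a unit vector.

**The game.** For $t\ge0$, let $\psi(y,t)=\operatorname{sign}(y)\min\{|y|,2(|y|-t)_+\}$. This function is continuous. It vanishes for $|y|\le t$, equals $y$ for $|y|\ge2t$, and always satisfies $|\psi(y,t)-y|\le t$. With $\mathbf x_{[k]}=(x^j)_{j\equiv k}$, define
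$$
\delta=\omega_N\min\Big\{\frac1{16},\frac{\mu}{12b\sqrt N}\Big\},\qquad\Psi_k(\mathbf x)=\psi\big(\langle\mathbf v_k,\mathbf x\rangle,\ \delta\|\mathbf x_{[k]}\|\big)\quad(1\le k\le N).
$$
Note that $\Psi_k$ depends only on $\mathbf x_{[k]}$. Our operator is
$$
F(\mathbf x)=\mu_0\mathbf x+a\boldsymbol\Pi\mathbf x+\mathbf V\big(\mathbf C\Psi(\mathbf x)-c\big).\tag{7}
$$
With the convention $\Psi_0=\Psi_{N+1}=0$, its $i$-th block is
$$
\mu_0x^i+aw_i\sum_{j\equiv i}w_jx^j+w_i\sum_{k\equiv i}\big(-\beta_+\Psi_{k-1}(\mathbf x)+\beta_-\Psi_{k+1}(\mathbf x)-c_k\big)u_k.\tag{8}
$$
The last sum involves only the actions of the other team. So (8) has the form $\lambda_ix^i+\pi_i(x^{-i})$ with $\lambda_i=\mu_0+aw_i^2$. Thus $F$ is the operator of the game
$$
f_i(x^i;x^{-i})=\frac{\lambda_i}2\|x^i\|^2+\langle x^i,\pi_i(x^{-i})\rangle.\tag{9}
$$

### B.2 Verification of the assumptions

**Lemma B.1.** *For every choice of orthonormal $u_1,\dots,u_N$, the game (9) satisfies (CVX), (SM), (QSM) and (SCO), with equilibrium $\mathbf x_\star$.*

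*Proof.* We have $0<\lambda_i\le\frac34L_i+\frac{S'}8\cdot\frac{2L_i}{S'}=L_i$, which gives (CVX) and (SM).

Let $\bar{\mathbf x}=\mathbf x-\mathbf x_\star$ and $\mathbf A=a\boldsymbol\Pi+\mathbf V\mathbf C\mathbf V^\top$. Since $(\mu_0\mathbf I+\mathbf A)\mathbf x_\star=\mathbf Vc$, we can write
$$
F(\mathbf x)=\mathbf A\bar{\mathbf x}+\mathbf G,\qquad\mathbf G=\mu_0\bar{\mathbf x}+\mathbf e,\qquad\mathbf e=\mathbf V\mathbf C\big(\Psi(\mathbf x)-\mathbf V^\top\mathbf x\big).
$$

*The term $\mathbf G$.* We claim that $\|\mathbf e\|\le\frac\mu2\|\bar{\mathbf x}\|$.

- If $\|\bar{\mathbf x}\|\le\omega_N/2$, then $\|\mathbf x\|\le2$ and $\langle\mathbf v_k,\mathbf x\rangle\ge\omega_N/2\ge2\delta\|\mathbf x\|$ for every $k$. So $\mathbf e=0$.
- Otherwise, $\|\mathbf x\|\le1+\|\bar{\mathbf x}\|\le3\|\bar{\mathbf x}\|/\omega_N$. Since $\|\mathbf C\|\le2b$, we get $\|\mathbf e\|\le2b\sqrt N\delta\|\mathbf x\|\le\frac\mu2\|\bar{\mathbf x}\|$.

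The claim gives $F(\mathbf x_\star)=0$, $\langle\mathbf G,\bar{\mathbf x}\rangle\ge\mu\|\bar{\mathbf x}\|^2$ and $\|\mathbf G-\mu\bar{\mathbf x}\|\le\mu\|\bar{\mathbf x}\|$. Squaring the last inequality and using $\ell\ge4\mu$,
$$
\|\mathbf G\|^2\le2\mu\langle\mathbf G,\bar{\mathbf x}\rangle\le\tfrac\ell2\langle\mathbf G,\bar{\mathbf x}\rangle.\tag{10}
$$

*The linear term.* For $y\in\mathbb R^N$, let $\mathcal E(y)=\langle(\mathbf I-\mathbf Z)y,y\rangle$. Since $\|\mathbf Z\|\le1$, both $\|(\mathbf I-\mathbf Z)y\|^2$ and $\|(\mathbf I-\mathbf Z)^\top y\|^2$ are at most $2\mathcal E(y)$. Also $\langle\mathbf Ky,y\rangle=a\mathcal E(y)$. Therefore
$$
\|\mathbf Ky\|^2\le2(\beta_++\beta_-)^2\mathcal E(y)=8b^2\mathcal E(y)=\tfrac\ell2\langle\mathbf Ky,y\rangle .
$$
The range of $\mathbf V$ and its orthogonal complement are both invariant under $\mathbf A$. On the range, $\mathbf A$ acts as $\mathbf K$. On the complement, it acts as $a\boldsymbol\Pi$, where $a\le\ell/2$. Hence
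$$
\|\mathbf A\bar{\mathbf x}\|^2\le\tfrac\ell2\langle\mathbf A\bar{\mathbf x},\bar{\mathbf x}\rangle.\tag{11}
$$

In particular, $\langle\mathbf A\bar{\mathbf x},\bar{\mathbf x}\rangle\ge0$, so (QSM) holds. By (10) and (11), $\|F(\mathbf x)\|^2\le2\|\mathbf A\bar{\mathbf x}\|^2+2\|\mathbf G\|^2\le\ell\langle F(\mathbf x),\bar{\mathbf x}\rangle$, which is (SCO). ∎

### B.3 The middle of the chain stays hidden

Fix an integer $d\ge N+4Nn\nu(R+1)^2/\delta^2$ and a protocol. Draw $(u_1,\dots,u_N)$ uniformly among orthonormal $N$-tuples in $\mathbb R^d$, independently of the protocol's seed.

**Lemma B.2.** *With probability at least $3/4$, the output satisfies $|\langle\mathbf v_k,\hat{\mathbf x}\rangle|\le\delta\|\hat{\mathbf x}\|$ for all $R<k\le3R$.*

*Proof.* Let $\mathcal J_r=\{k\in\{1,\dots,N\}:k\le r\text{ or }k>N-r\}$, so that $\mathcal J_0=\emptyset$. For $r\ge1$, obtain $F^{(r)}$ from (7) by replacing $\Psi_k$ with $0$ for every $k\notin\mathcal J_{r-1}$. Define the corresponding losses by (9). The matrix $\mathbf C$ is tridiagonal, $c$ is supported on $\mathcal J_1$, and $\boldsymbol\Pi$ does not involve the $u_k$. So $F^{(r)}$ and its losses depend only on $(u_k)_{k\in\mathcal J_r}$.

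Consider an auxiliary run with the same seed, in which round $r$ is answered according to $F^{(r)}$. If the protocol is undefined on some history, let it send zero vectors. Let $E_1,\dots,E_R$ be the subspaces of this run, and let $E_{R+1}$ be the span of the blocks of its output. For $1\le r\le R+1$, the subspace $E_r$ has dimension at most $n\nu(R+1)$. It is determined by the seed and $(u_k)_{k\in\mathcal J_{r-1}}$.

Given these variables, each $u_k$ with $k\notin\mathcal J_{r-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Its projection onto $E_r$ therefore satisfies
$$
\mathbb E\|\operatorname{proj}_{E_r}u_k\|^2\le\frac{n\nu(R+1)}{d-N}.
$$
Apply Markov's inequality and a union bound over at most $N(R+1)$ pairs $(r,k)$. With probability at least $3/4$,
$$
\|\operatorname{proj}_{E_r}u_k\|\le\delta\qquad\text{for all }1\le r\le R+1\text{ and }k\notin\mathcal J_{r-1}.
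$$
Suppose this event occurs. If $k\notin\mathcal J_{r-1}$ and $x^j\in E_r$ for every $j\equiv k$, then
$$
|\langle\mathbf v_k,\mathbf x\rangle|\le\delta\sum_{j\equiv k}w_j\|x^j\|\le\delta\|\mathbf x_{[k]}\|,\tag{12}
$$
and so $\Psi_k(\mathbf x)=0$.

By (8), the loss of player $i$ involves only those $\Psi_k$ with $k\not\equiv i$. It follows that the true and auxiliary losses of player $i$, and their gradients, agree at every point available to that player in round $r$. By induction on $r$, the true run coincides with the auxiliary run. Applying (12) to the output, with $r=R+1$, proves the lemma. ∎

### B.4 Completing the proof

Suppose the event of Lemma B.2 occurs. If $\|\hat{\mathbf x}\|\ge2$, then $\|\hat{\mathbf x}-\mathbf x_\star\|^2\ge1$. Otherwise, $|\langle\mathbf v_k,\hat{\mathbf x}\rangle|\le2\delta\le\omega_k/8$ for all $R<k\le3R$, and so
$$
\|\hat{\mathbf x}-\mathbf x_\star\|^2\ge\frac{49}{64}\sum_{k=R+1}^{3R}\omega_k^2=\frac{49}{64}\rho^{2R}\sum_{k=1}^{2R}\omega_k^2\ge\frac{49}{128}\rho^{2R}.
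$$
The last step holds because $\omega$ is a positive, decreasing unit vector of length $4R$.

In both cases, the squared error is at least $\frac{49}{128}\rho^{2R}$. Averaging over the seed and the $u_k$ gives
$$
\mathbb E\|\hat{\mathbf x}-\mathbf x_\star\|^2\ge\frac34\cdot\frac{49}{128}\rho^{2R}\ge\frac14\rho^{2R}.
$$
Hence some fixed choice of $u_1,\dots,u_N$ satisfies this bound with the expectation taken over the seed alone. Lemma B.1 and (6) complete the proof of Theorem 4.3. ∎
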